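# Stepped wedge cluster randomized trials with treatment-dependent sizes: sharp bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-weighted estimands for stepped wedge cluster randomized trials are usually studied as though cluster-period sizes were fixed before randomization. When the intervention changes recruitment, an individual-average effect involves a cluster's size under one condition and its outcome under the other, and no trial observes both at the same time. We determine how much of this missing information a staggered rollout recovers. Outcomes are bounded, and we assume no anticipation and no dependence on exposure time once the intervention is implemented.

First, without an outcome or recruitment model, we derive sharp bounds for the horizontal and vertical individual-average effects. We also derive sharp bounds for always-recruited patients under monotone but arbitrarily outcome-dependent recruitment.

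Second, suppose that arrivals are Poisson, with rates bounded above and away from zero, and that each cluster's rates and mean outcomes are random $\alpha$-Hölder functions of time, $0<\alpha\le1$. With $I$ clusters of expected size of order $n$, $Q$ rollout periods and an implementation period of length $g$, the minimax error for both individual-average effects has order
$$I^{-1/2}+(Q^{-1}+g)^{2\alpha}+(In^2)^{-\alpha/(2\alpha+1)}.$$
The upper bound uses baseline and follow-up windows of fixed length and requires $n$ to exceed a power of $\log I$. The lower bound covers every nonadaptive unidirectional design with at most $Q+1$ adoption dates. In this model the standard stepped wedge is therefore rate optimal, and parallel trials admit no consistent estimator. The horizontal cluster-average effect is not identified by any such design.

## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from usual care to an intervention at randomized dates (Hussey and Hughes, 2007). When cluster sizes are associated with treatment effects, the answer given by such a trial depends on how patients, clusters and periods are weighted (Kahan et al., 2023; Chen and Li, 2023). Fang et al. (2025) organized these choices into four estimands: the horizontal and vertical individual-average treatment effects (h-iATE and v-iATE), and the horizontal and vertical cluster-average treatment effects (h-cATE and v-cATE). They showed that standardizing any working regression estimates each of them consistently. Related model-robust methods were developed by Wang et al. (2024) and Lyu and Wang (2026).

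This theory lets sizes be informative, but it does not let treatment change them. In a cross-sectional SW-CRT, however, patients are recruited after randomization, usually by staff who know the current condition. A screening program or a new service may increase recruitment, and by different amounts in different clusters. Size weights then differ between conditions, and a size-weighted comparison can have the wrong sign even if the intervention helps in every cluster-period. Li et al. (2022) formalized post-randomization selection in parallel trials, and Papadogeorgou et al. (2025) developed weighting estimators under assumptions on recruitment given measured covariates. The closest work for SW-CRTs that we know of is a recent preprint (arXiv:2612.49564). It assumes that recruitment is ignorable given baseline covariates and treatment history, and supplies a sensitivity analysis.

Here we ask what the design itself can recover when the cluster characteristics that drive recruitment are unmeasured and change over time. Two adjacent treatment sequences differ in only one period. For that period, both the untreated past and the treated future act as baseline covariates. Theorem 1 shows that these comparisons contain all the identifying information in the trial about the individual-average effects, and gives sharp bounds. Theorem 2, the main result, gives the minimax rate under Poisson recruitment and Hölder continuity in calendar time. It shows how many steps and patients are needed to restore the usual $I^{-1/2}$ rate. It also gives a reason to stagger adoption that concerns identification: in this model, a parallel trial cannot estimate the effect consistently, with or without a baseline period. Theorem 3 shows that no number of steps rescues the h-cATE.

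Several tools are borrowed. The gluing argument in Theorem 1 is that of the acyclic marginal problem (Vorob'ev, 1962). The bounds use rearrangement (Cambanis et al., 1976) and trimming (Zhang and Rubin, 2003; Lee, 2009), which others have sharpened with panel data or covariates (Callaway, 2021; Ji et al., 2023). Comparing observations on either side of a switch resembles regression discontinuity in time (Hausman and Rapson, 2018). The truncated multiscale expansion in Section 4.2 follows ideas of Kerkyacharian and Picard (1996) and Robins et al. (2008), and random-sign lower bounds are standard for integral functionals (Birgé and Massart, 1995).

Section 2 defines the estimands, Section 3 gives the sharp bounds, and Section 4 gives the estimator and its optimality. Proofs are in the appendices.

## 2 Treatment effect estimands in SW-CRTs under treatment-dependent sizes

### 2.1 Notation and assumptions

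Consider $I$ clusters and $J$ periods. Cluster $i$ adopts the intervention in period $A_i\in\{2,\dots,J\}$, each value having positive probability, and $Z_{ij}=\mathbb I(A_i\le j)$. We omit $i$ for a generic cluster. Sums over $j$ run over the rollout periods $2,\dots,J-1$.

Let $W_j(z)$ be the record that period $j$ would produce under condition $z$. It is the unlabelled list of outcomes of the patients recruited. Its length is $N_j(z)\ge1$ and its mean is $\overline Y_j(z)$. Outcomes lie in $[0,1]$, and sizes have finite means. Baseline cluster covariates may be appended to $W_1(0)$.

**Assumption 1.** The clusters' collections of potential records are independent and identically distributed, and are independent of the allocation. The observed record in period $j$ is $W_j(Z_j)$.

As in Fang et al. (2025), this excludes anticipation and dependence on exposure time. We drop their requirement that $N_j(0)=N_j(1)$.

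### 2.2 Choices of weight

An average of cluster-period causal effects must use the same weights under both conditions. We take the weights from usual care and define
$$
\tau_\omega=\frac{\mathbb E\big[\sum_j\omega_j\{\overline Y_j(1)-\overline Y_j(0)\}\big]}{\mathbb E\big[\sum_j\omega_j\big]}.\tag{1}
$$
Table 1 lists the four choices. They reduce to the mean-difference estimands of Fang et al. (2025) when treatment does not affect sizes. Weights based on $N_j(1)$ are covered by reversing time and exchanging the two conditions.

**Table 1.** The four estimands under treatment-dependent sizes.

| Estimand | Weight $\omega_j$ | What the design provides |
|---|---|---|
| h-iATE, $\tau^{\rm h}_{\rm I}$ | $N_j(0)$ | Bounds (Theorem 1); estimation with many steps (Theorem 2) |
| v-iATE, $\tau^{\rm v}_{\rm I}$ | $N_j(0)/\mathbb E N_j(0)$ | The same |
| h-cATE, $\tau^{\rm h}_{\rm C}$ | $N_j(0)/\sum_lN_l(0)$ | No identification, even with many steps (Theorem 3) |
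| v-cATE, $\tau^{\rm v}_{\rm C}$ | $1$ | Identification by randomization |

For example, take two equally common cluster types with the same usual-care size and with mean outcomes $0.2$ and $0.8$. Suppose that treatment raises both means by $0.1$ and triples the size of the first type. All four estimands equal $0.1$. The unadjusted size-weighted comparison converges to $0.75(0.3)+0.25(0.9)-0.5=-0.05$.

*Remark 1 (Changes in case mix).* The contrast in (1) is the effect on a cluster-period's mean outcome, and it includes any change in case mix within that cluster-period. To exclude such changes, suppose that recruitment is *monotone*: everyone recruited under usual care would also be recruited under treatment. Define $\tau^{\rm AR}_\omega$ by replacing $\overline Y_j(1)$ in (1) with the mean treated outcome of these always-recruited patients. Theorem 1 covers both versions.

## 3 Sharp bounds without an outcome or recruitment model

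### 3.1 The information in adjacent sequences

For a rollout period $j$, let
$$H_j=\{W_1(0),\dots,W_{j-1}(0),\,W_{j+1}(1),\dots,W_J(1)\}.$$
Sequence $j$ reveals $\{H_j,W_j(1)\}$, and sequence $j+1$ reveals $\{H_j,W_j(0)\}$. Write $P_a$ for the law of the data in sequence $a$. Let $\mathcal C_j$ be the set of laws of $\{H_j,W_j(0),W_j(1)\}$ having margins $P_j$ and $P_{j+1}$. Let $\mathcal C_j^{\le}$ contain those under which $N_j(0)\le N_j(1)$ almost surely.

Let $F_j^{-1}(\cdot\mid H_j)$ and $G_j^{-1}(\cdot\mid H_j)$ be the conditional quantile functions of $N_j(0)$ and $\overline Y_j(1)$. Both are identified. Finally, let $\bar y^{+}(k,w)$ and $\bar y^{-}(k,w)$ be the means of the $k$ largest and the $k$ smallest outcomes in a record $w$.

**Theorem 1.**

(a) Laws $P_2,\dots,P_J$ are compatible with Assumption 1 if and only if $P_j$ and $P_{j+1}$ give the same law to $H_j$ for every rollout period $j$. In that case, any choices $\Gamma_j\in\mathcal C_j$ are simultaneously the margins of one law of the potential records.

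(b) Under Assumption 1, the identified set of either individual-average effect is $[\tau^-,\tau^+]$, where
$$
\tau^{+}=\sum_j\gamma_j\left[\mathbb E\int_0^1F_j^{-1}(u\mid H_j)\,G_j^{-1}(u\mid H_j)\,du-\mathbb E\{N_j(0)\overline Y_j(0)\}\right],
$$
and $\tau^-$ has $G_j^{-1}(1-u\mid H_j)$ in place of $G_j^{-1}(u\mid H_j)$. Here $\gamma_j=1/\sum_l\mathbb EN_l(0)$ for the h-iATE, and $\gamma_j=1/\{(J-2)\mathbb EN_j(0)\}$ for the v-iATE.

(c) Under Assumption 1, monotone recruitment is compatible with the observed laws if and only if, for every $j$, $N_j(0)$ is stochastically no larger than $N_j(1)$ given $H_j$. Under monotone recruitment and the h-iATE, v-iATE or v-cATE weights, the identified set of $\tau^{\rm AR}_\omega$ is an interval with upper endpoint
$$
\frac{1}{\sum_j\mathbb E\omega_j}\sum_j\ \sup_{\Gamma\in\mathcal C_j^{\le}}\mathbb E_\Gamma\Big[\omega_j\big\{\bar y^{+}(N_j(0),W_j(1))-\overline Y_j(0)\big\}\Big].
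$$
The lower endpoint uses infima and $\bar y^-$.

Thus nonadjacent sequences cannot narrow the bounds for a period, and the extremes for all periods can occur together. Part (c) allows selection on the patients' own potential outcomes. A parallel trial with a baseline period and a waiting list observes only $P_2$ and $P_J$, so its identified set always contains the stepped wedge set.

### 3.2 Standardization across the switch

Let $\widetilde N_j$ and $\widetilde Y_j$ be any square-integrable working predictions computed from $H_j$, and suppose that $\mathbb EN_j(0)^2<\infty$. Expanding a product gives
$$
\begin{aligned}
\mathbb E\{N_j(0)\overline Y_j(1)\}
={}&\mathbb E\{\widetilde N_j\overline Y_j\mid A=j\}+\mathbb E\{(N_j-\widetilde N_j)\widetilde Y_j\mid A=j+1\}\\
&+\mathbb E\big[\{N_j(0)-\widetilde N_j\}\{\overline Y_j(1)-\widetilde Y_j\}\big].
\end{aligned}\tag{2}
$$
The first two terms are means of observed quantities. By the Cauchy–Schwarz inequality, the last is bounded in absolute value by the product of the two root mean squared prediction errors. These errors are themselves identified, from sequences $j+1$ and $j$ respectively.

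Identity (2) suggests that short steps help, because neighbouring periods then predict each other well. Short steps also contain few patients. The next section resolves this tradeoff.

## 4 Optimal estimation under continuous recruitment

### 4.1 Model and estimands

To compare designs with different numbers of steps, we use estimands that do not depend on the division of time into periods. Scale the rollout to $[0,1]$, and observe clusters on $[-\kappa,1+\kappa]$ for a fixed $\kappa\in(0,1]$.

Now $A_i$ denotes the date of full implementation. Cluster $i$ is under usual care before $A_i-g$ and under treatment from $A_i$ onward. Data from the implementation period $[A_i-g,A_i)$ are discarded, where $g\in[0,1]$ is known. The *standard design* randomizes $I/(Q+1)$ clusters to each date $0,1/Q,\dots,1$, so that $Q=J-2$.

**Assumption 2.** Fix $\alpha\in(0,1]$, $M>0$ and $c_0\in(0,1)$.

(i) Each cluster has random functions $\lambda^0,\lambda^1$ with values in $[c_0,1]$, and $\theta^0,\theta^1$ with values in $[0,1]$. Each of them satisfies $|f(t)-f(t')|\le M|t-t'|^\alpha$. These quadruples are independent and identically distributed across clusters, and independent of the allocation.

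(ii) Given the functions and the allocation, clusters generate data independently. Under condition $z$, patients arrive as a Poisson process with rate $n\lambda^z(t)$. Their outcomes are independent marks in $[0,1]$ with mean $\theta^z(t)$.

Let $\mathcal P$ be the class of all such laws. The joint distribution of the four functions is otherwise unrestricted. In particular, the effect on recruitment may vary across clusters and time, and may depend arbitrarily on prognosis and on the effect on outcomes.

Put $\Lambda(t)=\mathbb E\lambda^0(t)$ and $S(t)=\mathbb E[\lambda^0(t)\{\theta^1(t)-\theta^0(t)\}]$. The counterparts of the size-weighted estimands in Table 1 are
$$
\tau^{\rm h}_{\rm I}=\frac{\int_0^1S}{\int_0^1\Lambda},\qquad
\tau^{\rm v}_{\rm I}=\int_0^1\frac{S}{\Lambda},\qquad
\tau^{\rm h}_{\rm C}=\mathbb E\left[\frac{\int_0^1\lambda^0(\theta^1-\theta^0)}{\int_0^1\lambda^0}\right].\tag{3}
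$$
Suppose that, within a cluster and at a given date, the patients recruited under the two conditions have the same mean treated outcome. Then $\tau^{\rm h}_{\rm I}$ is the average effect among patients who would be recruited under usual care. This interpretation does not require any cluster characteristic to be measured.

### 4.2 Constructing the estimator

Consider the standard design. Choose a bandwidth $h=K/Q\ge g$, with $K$ a positive integer. If $h>\kappa/5$, set the estimate to zero. Otherwise proceed as follows.

Write $B_a=[a,a+h)$, and let $\langle f\rangle_a$ be the average of $f$ over $B_a$. For one cluster, define
$$\ell_a=\langle\lambda^0\rangle_a,\qquad \vartheta_a=\langle\lambda^1\theta^1\rangle_a/\langle\lambda^1\rangle_a .$$
The counterpart of (2) is
$$
\ell_a\vartheta_a=\ell_{a-2h}\vartheta_a+(\ell_a-\ell_{a-2h})\vartheta_{a+2h}+(\ell_a-\ell_{a-2h})(\vartheta_a-\vartheta_{a+2h}).\tag{4}
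$$
Sequence $a$ can estimate the first term, sequence $a+2h$ can estimate the second, and the third is $O(h^{2\alpha})$. From each cluster we therefore need estimates $\widehat T_s$ of $\ell_{A-2sh}\vartheta_A$, for $s=1,2$.

*The plain version.* Let $\widehat T_s$ be the number of patients in $B_{A-2sh}$, divided by $nh$, times the mean outcome in $B_A$. Set it to zero if $B_A$ is empty.

*The multiscale version.* The best bandwidth can be so short that most blocks are empty. We then expand the denominator of $\vartheta_A$ as a geometric series and borrow information from longer windows.

Independently give each treated patient a label $m\ge1$, with probability $1/\{m(m+1)\}$. Put $e=A-(2s-1)h$, and define
$$
\begin{aligned}
\widehat f_0(u)&=(nu)^{-1}\,\#\{\text{patients in }[e-u,e)\},\\
\widehat f_1(u)&=2(nu)^{-1}\times\{\text{outcome total for label 1 in }[A,A+u)\},\\
\widehat f_m(u)&=1-m(m+1)(nu)^{-1}\,\#\{\text{patients with label }m\text{ in }[A,A+u)\},\quad m\ge2 .
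\end{aligned}
$$
Let $L$ be the least nonnegative integer with $2^Lh\ge n^{-1/2}$, and let $h_l=2^{L-l}h$. Set $\widehat D_{m,0}=\widehat f_m(h_0)$, and $\widehat D_{m,l}=\widehat f_m(h_l)-\widehat f_m(h_{l-1})$ for $1\le l\le L$. With $d=\lceil c_0^{-1}\log I\rceil$, define
$$
\widehat T_s=\sum_{k=1}^{d}\ \sum_{\substack{0\le l_0,\dots,l_k\le L\\ l_0+\dots+l_k\le 2L}}\ \prod_{m=0}^{k}\widehat D_{m,l_m}.\tag{5}
$$
The restriction on the total level removes products whose means are negligible but whose variances can be large.

*Aggregation.* Let $\mathcal G$ be the set of adoption dates $a$ with $a+2h\le1$. Let $\mathbb P_a$ denote the sample mean over clusters with $A=a$. Let $\widehat V$ be a cluster's outcome total in $B_{A-2h}$, divided by $nh$. For $a\in\mathcal G$, put
$$\widehat S_a=\mathbb P_a\widehat T_1+\mathbb P_{a+2h}(\widehat T_1-\widehat T_2-\widehat V).$$
To obtain $\widehat\Lambda_a$, average the number of patients in $B_a$ over clusters with $A>a+2h$, divide by $nh$, and truncate to $[c_0,1]$. If $a+2h=1$, use the clusters with $A=1$ instead.

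The dates in $\mathcal G$ fall into $K$ classes modulo $h$. Within a class, the blocks $B_a$ tile $[0,1]$ except for two end pieces of total length at most $3h$. Attach each end piece to its neighbouring block, and let $w_a$ be the resulting length divided by $K$. Then $\sum_aw_a=1$ and $w_a\le4/Q$. The estimators are
$$
\widehat\tau^{\rm h}_{\rm I}=\frac{\sum_{a\in\mathcal G}w_a\widehat S_a}{\sum_{a\in\mathcal G}w_a\widehat\Lambda_a},\qquad
\widehat\tau^{\rm v}_{\rm I}=\sum_{a\in\mathcal G}w_a\frac{\widehat S_a}{\widehat\Lambda_a}.\tag{6}
$$

### 4.3 The minimax rate and its implications for design

For $I\ge3$, $Q\ge1$ and $n\ge1$, define
$$h_*=(In^2)^{-1/(4\alpha+2)},\qquad r=I^{-1/2}+(Q^{-1}+g)^{2\alpha}+(In^2)^{-\alpha/(2\alpha+1)}.$$
Positive constants $c,C,C_0$ below depend only on $(\alpha,M,c_0,\kappa)$.

**Theorem 2.** Let $\tau$ be either individual-average effect in (3).

(a) Consider any design whose adoption dates are drawn in advance, independently of the clusters, from a fixed set of at most $Q+1$ points in $[-\infty,\infty]$. Every estimator satisfies
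$$\sup_{\mathcal P}\{\mathbb E(\widehat\tau-\tau)^2\}^{1/2}\ge cr .$$

(b) In the standard design, suppose that $n\ge C_0(\log I)^{24/\alpha}$. The multiscale version of (6), with $h=\lceil Q\max(g,h_*)\rceil/Q$, satisfies
$$\sup_{\mathcal P}\{\mathbb E(\widehat\tau-\tau)^2\}^{1/2}\le Cr .$$

(c) In the standard design, suppose instead that $n/Q\ge c_0^{-1}\log I$. Let $h$ be the smallest positive multiple of $1/Q$ that is at least $g$. The plain version of (6) then satisfies the bound in (b), without knowledge of $\alpha$.

The first term of $r$ comes from sampling clusters. The second is an identification gap that more clusters or patients cannot close. The third arises because only patients near a cluster's switch reveal how short-lived fluctuations in its usual-care rate relate to those in its treated outcomes.

**Corollary 1.** Along any sequence of standard designs with $I\to\infty$, either individual-average effect can be estimated at rate $I^{-1/2}$, uniformly over $\mathcal P$, if and only if
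$$\min(Q,\ n,\ 1/g)\gtrsim I^{1/(4\alpha)}.$$

Indeed, this condition is equivalent to $r=O(I^{-1/2})$, and it eventually implies the size condition in part (b). Lipschitz trajectories thus require of order $I^{1/4}$ steps, and trajectories with $\alpha=1/2$ require of order $I^{1/2}$.

*Remark 2 (Other designs).* By part (a), unequal allocation or unequal spacing cannot improve the order attained by the standard design. A parallel trial, with or without a baseline period or a waiting list, has two adoption dates. Taking $Q=1$ shows that its worst-case error is bounded away from zero for all $I$ and $n$.

### 4.4 The horizontal cluster-average effect

**Theorem 3.** There are two laws in $\mathcal P$, with infinitely differentiable trajectories, that have different values of $\tau^{\rm h}_{\rm C}$ and give the same data distribution for every adoption date and every $n$ and $g$.

The h-cATE divides by a cluster's total usual-care size. The weight of an early treated outcome therefore depends on later recruitment under usual care, and a unidirectional design never observes that pair.

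## 5 Discussion

The four estimands of Fang et al. (2025) can all be estimated by one procedure when treatment leaves sizes unchanged. Without that assumption they behave differently. The v-cATE remains identified when cluster-periods are nonempty. The individual-average effects have the sharp bounds of Theorem 1 and, under Assumption 2, become estimable as the steps shorten. The h-cATE remains unidentified. When an intervention may affect recruitment, the estimand and the number of steps should therefore be chosen together.

The results have limits. Theorem 2 does not remove outcome-dependent selection of patients within a cluster. For that problem we have only the bounds in Theorem 1(c). Our assumptions neither imply nor follow from ignorability given patient covariates, so the two approaches are complementary. The theory determines rates but not constants, and we have not studied finite-sample performance or optimized the logarithmic condition in Theorem 2(b). Rates for bounded $n$ or $\alpha>1$, adaptively chosen adoption dates, and sharp bounds for the h-cATE remain open.

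## Appendix A. Proof of the sharp bounds

Records take values in standard Borel spaces, so regular conditional distributions exist.

**Part (a).** Agreement on $H_j$ is necessary by randomization. If it holds, then $\mathcal C_j$ is nonempty, because the two records can be drawn independently given $H_j$.

Choose any $\Gamma_j\in\mathcal C_j$. Draw $\{W_1(0),W_2(1),\dots,W_J(1)\}$ from $P_2$. For $j=2,\dots,J-1$ in turn, draw $W_j(0)$ from its conditional law under $\Gamma_j$ given $\{H_j,W_j(1)\}$. All the conditioning variables have already been drawn.

If $\{H_j,W_j(1)\}$ has law $P_j$, the resulting triple has law $\Gamma_j$. Hence $\{H_j,W_j(0)\}$ has law $P_{j+1}$. For $j<J-1$, this is the same collection of variables as $\{H_{j+1},W_{j+1}(1)\}$. Induction shows that every $\Gamma_j$, and hence every $P_a$, is a margin of the constructed law.

**Part (b).** The estimand equals $\sum_j\gamma_j\mathbb E[N_j(0)\{\overline Y_j(1)-\overline Y_j(0)\}]$. Only the moments $\mathbb E\{N_j(0)\overline Y_j(1)\}$ are unidentified.

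For an integrable $X$ and a bounded $Y$ with quantile functions $F^{-1}$ and $G^{-1}$, the rearrangement inequality states that
$$\int_0^1F^{-1}(u)G^{-1}(1-u)\,du\le\mathbb E(XY)\le\int_0^1F^{-1}(u)G^{-1}(u)\,du .$$
Applying it given $H_j$ shows that $\tau^-\le\tau\le\tau^+$.

To attain $\tau^+$, draw $H_j$ and an independent uniform variable $U$. Set $N_j(0)=F_j^{-1}(U\mid H_j)$ and $\overline Y_j(1)=G_j^{-1}(U\mid H_j)$. Draw each full record from its identified conditional law given $H_j$ and the summary just generated. This defines a member of $\mathcal C_j$, and part (a) realizes these members together. Using $1-U$ in the second quantile attains $\tau^-$. Mixtures of the two laws preserve every $P_a$ and attain all intermediate values.

**Part (c).** Monotone recruitment forces the law of each triple to lie in $\mathcal C_j^{\le}$, which implies conditional stochastic ordering. Conversely, under that ordering, coupling the two sizes by their conditional quantiles gives a member of $\mathcal C_j^{\le}$.

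The mean treated outcome of the always-recruited patients lies between $\bar y^-\{N_j(0),W_j(1)\}$ and $\bar y^+\{N_j(0),W_j(1)\}$. This proves the bounds.

For sharpness, choose any $\Gamma_j\in\mathcal C_j^{\le}$ and join them by part (a). In each period, declare the $N_j(0)$ patients with the largest treated outcomes to be always recruited, and give them the control outcomes in $W_j(0)$. Recruitment is then monotone, and the observed laws are unchanged. Letting each $\Gamma_j$ approach its supremum gives the upper endpoint. The lower endpoint is symmetric, and mixtures fill the interval. ∎

## Appendix B. Bias and variance of the cluster-level estimates

Write $\|X\|=(\mathbb EX^2)^{1/2}$ and $v=1+(nh)^{-1}$. In this appendix, expectations are conditional on the cluster's four functions and on $A\in[0,1]$.

**Lemma 1.** Let $g\le h\le\kappa/5$. For the plain version, suppose that $nh\ge c_0^{-1}\log I$. For the multiscale version, suppose that $h\ge h_*$ and $n\ge C_0(\log I)^{24/\alpha}$. Then, for $s=1,2$,
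$$
|\mathbb E\widehat T_s-\ell_{A-2sh}\vartheta_A|\le Ch^{2\alpha}+I^{-1},\qquad \|\widehat T_s\|\le Cv.\tag{7}
$$

*Proof.* The plain version is a product of two independent factors. Its mean is
$$\ell_{A-2sh}\vartheta_A\{1-\exp(-nh\langle\lambda^1\rangle_A)\},$$
and its second moment is at most $v$. This proves (7) in that case.

For the multiscale version, put $\eta=n^{-\alpha/4}$. We have $d\le C\log I$ and, because $h\ge h_*$, also $L\le C\log(In)$. Taking $C_0$ large makes each of
$$n^{-1/2},\qquad (d+1)n^{-1/4},\qquad (dL)^3\eta\tag{8}$$
smaller than any prescribed constant. In particular $3h+h_0\le\kappa$, so all windows lie in the observation interval. The control windows end no later than $A-g$.

*Step 1: single factors.* By Poisson thinning, the processes $\widehat f_0,\widehat f_1,\dots$ are independent. Means and norms of the products in (5) therefore factorize.

The mean of $\widehat f_m(u)$ is the average, over its window, of $\lambda^0$ for $m=0$, of $\lambda^1\theta^1$ for $m=1$, and of $1-\lambda^1$ for $m\ge2$. Its variance is at most $(m+1)^2/(nu)$.

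Call a factor *fine* if its level $l$ is positive, and *coarse* otherwise. Hölder continuity gives, for fine factors,
$$
|\mathbb E\widehat D_{m,l}|\le Ch_l^\alpha,\qquad
\|\widehat D_{m,l}\|\le C(m+1)\{h_l^\alpha+(nh_l)^{-1/2}\}.\tag{9}
$$
Since $nh_0\ge n^{1/2}$, (8) gives $\|\widehat D_{m,0}\|\le\rho:=1-c_0/2$ for $2\le m\le d$. It also gives $\|\widehat D_{m,0}\|\le2$ for $m=0,1$.

In a product of $k+1$ factors of which $p$ are fine, the coarse factors thus contribute at most $16\rho^{k+1-p}$. There are at most $\binom{k+1}{p}L^p$ such products. For $p\ge1$,
$$
\sum_k16\binom{k+1}{p}L^p\rho^{k+1-p}\le\frac{16L^p}{(1-\rho)^{p+1}}\le(CL)^p.\tag{10}
$$
Fine factors occur only if $L\ge1$, and in that case $h_0<2n^{-1/2}$.

*Step 2: bias.* Without the restriction on total level, the sums in (5) telescope, and the mean is
$$
\ell_{A-2sh}\langle\lambda^1\theta^1\rangle_A\sum_{k=1}^d(1-\langle\lambda^1\rangle_A)^{k-1}
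=\ell_{A-2sh}\vartheta_A\{1-(1-\langle\lambda^1\rangle_A)^d\}.
$$
This is within $(1-c_0)^d\le I^{-1}$ of the target.

An omitted product has total level above $2L$, so it has $p\ge3$ fine factors. By (9), the absolute product of their means is at most
$$C^ph_0^{\alpha p}2^{-2\alpha L}=C^ph^{2\alpha}h_0^{\alpha(p-2)}\le(2C)^ph^{2\alpha}\eta^{p-2}.$$
By (10) and (8), all omitted products together contribute at most
$$h^{2\alpha}\sum_{p\ge3}(CL)^p\eta^{p-2}\le Ch^{2\alpha}.$$

*Step 3: products with at most two fine factors.* Summing the geometric bounds in (9) gives
$$\sum_{l=1}^L\|\widehat D_{m,l}\|\le C(m+1)v^{1/2}.$$
The norms of all products with $p\le2$ therefore sum to at most $Cv\sum_k(k+1)^4\rho^k\le Cv$.

*Step 4: the remaining products.* Consider a retained product with $p\ge3$ fine factors. Expand the product of the terms $h_l^\alpha+(nh_l)^{-1/2}$ into $2^p$ summands. Each factor $h_l^\alpha$ is at most $\eta$.

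Suppose that a summand contains $p'$ factors of the second kind. If $p'\ge2$, their levels total at most $2L$, so their product is at most
$$2^L(nh_0)^{-p'/2}=(nh)^{-1}(nh_0)^{-(p'-2)/2}\le v\eta^{p'-2}.$$
If $p'\le1$, their product is at most $v$. In both cases the summand is at most $v\eta^{p-2}$.

By (9), (10) and (8), the norms of these products sum to at most
$$v\sum_{p\ge3}(CdL)^p\eta^{p-2}\le Cv.$$
The triangle inequality completes the proof. ∎

## Appendix C. Proof of the upper bounds in Theorem 2

In parts (b) and (c), $h^{2\alpha}\le Cr$. If $h>\kappa/5$, then $r$ is bounded below and the zero estimate suffices, since $|\tau|\le1$. Assume that $h\le\kappa/5$, and condition on the allocation. Lemma 1 applies.

*Step 1: approximation.* For $\alpha$-Hölder functions $f_1,f_2$,
$$
\langle f_1f_2\rangle_a-\langle f_1\rangle_a\langle f_2\rangle_a
=\big\langle(f_1-\langle f_1\rangle_a)(f_2-\langle f_2\rangle_a)\big\rangle_a=O(h^{2\alpha}).\tag{11}
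$$
Applying (11) to $(\lambda^0,\theta^1)$ and to $(\lambda^1,\theta^1)$ gives $\langle\lambda^0\theta^1\rangle_a=\ell_a\vartheta_a+O(h^{2\alpha})$. The last term of (4) is also $O(h^{2\alpha})$, because $\vartheta_a$ is a weighted average of $\theta^1$ over $B_a$. In sequence $a+2h$, the conditional mean of $\widehat V$ is $\langle\lambda^0\theta^0\rangle_a$.

The four functions have the same law in every sequence. Lemma 1 therefore yields
$$
\widehat S_a=\langle S\rangle_a+\beta_a+\epsilon_a+\epsilon'_{a+2h},\qquad|\beta_a|\le C(h^{2\alpha}+I^{-1}).\tag{12}
$$
Here $\beta_a$ is deterministic. The variables $\epsilon_a$ and $\epsilon'_a$ are centered, depend only on sequence $a$, and have norms at most $Cv(Q/I)^{1/2}$.

For any $\alpha$-Hölder $f$, the construction of the weights gives
$$
\Big|\sum_aw_a\langle f\rangle_a-\int_0^1f\Big|\le Ch^{1+\alpha}\le Ch^{2\alpha},\tag{13}
$$
because only the end pieces contribute an error.

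The functions $S$, $\Lambda$ and $S/\Lambda$ are $\alpha$-Hölder. Applying (11) to $(S/\Lambda,\Lambda)$ gives $\langle S\rangle_a/\langle\Lambda\rangle_a=\langle S/\Lambda\rangle_a+O(h^{2\alpha})$. Together with (13), this shows that substituting $(\langle S\rangle_a,\langle\Lambda\rangle_a)$ for $(\widehat S_a,\widehat\Lambda_a)$ in (6) recovers each estimand up to $O(h^{2\alpha})$.

*Step 2: the denominators.* Before truncation, $\widehat\Lambda_a$ is unbiased for $\langle\Lambda\rangle_a$. It averages variables with second moment at most $v$ over $q_a=\max\{1,Q(1-a-2h)\}$ sequences. Truncation does not increase its error. Each value of $q_a$ occurs at most twice, so
$$
\sum_aw_a\|\widehat\Lambda_a-\langle\Lambda\rangle_a\|\le\frac CQ\sum_{q=1}^{Q}\Big(\frac{vQ}{Iq}\Big)^{1/2}\le Cv\,I^{-1/2}.\tag{14}
$$

*Step 3: the centered terms.* Sequences are independent and $\sum_aw_a^2\le4/Q$. Hence $\sum_aw_a\epsilon_a$ and $\sum_aw_a\epsilon'_{a+2h}$ have norms at most $CvI^{-1/2}$.

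The same bound holds after dividing each summand by $\widehat\Lambda_a\ge c_0$. To see this, first omit the date with $a+2h=1$. Every other $\widehat\Lambda_a$ depends only on sequences later than $a+2h$. Thus, for $a<a'$, the variable $\epsilon_a$ is independent of $(\widehat\Lambda_a,\widehat\Lambda_{a'},\epsilon_{a'})$, and the terms $\epsilon_a/\widehat\Lambda_a$ are orthogonal. The terms $\epsilon'_{a+2h}/\widehat\Lambda_a$ are orthogonal for the same reason. The omitted date contributes at most $CQ^{-1}v(Q/I)^{1/2}$.

*Step 4: conclusion.* All denominators are at least $c_0$, and $|S|\le1$. The three steps give, for both estimators,
$$\|\widehat\tau-\tau\|\le C\Big(h^{2\alpha}+I^{-1/2}+\frac1{nh\sqrt I}\Big).$$
In part (b), $h\ge h_*$, so the last term is at most $(nh_*\sqrt I)^{-1}=h_*^{2\alpha}\le r$. In part (c), $nh\ge1$, so it is at most $I^{-1/2}$. ∎

## Appendix D. Proof of the lower bound in Theorem 2

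We use Le Cam's two-point bound. If two data distributions are within total variation distance $1/2$ and their estimands differ by $\Delta$, every estimator has root mean squared error at least $\Delta/4$ under one of them.

Fix a nonzero, infinitely differentiable function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$. Take disjoint intervals $E_b\subset[0,1]$ of a common length $h$, with total length at least $1/2$. Put
$$\psi_b(t)=\varepsilon h^\alpha\psi\{(t-\inf E_b)/h\},\qquad \bar\lambda=(1+c_0)/2.$$
Use Bernoulli outcomes, and set
$$
\lambda^0=\bar\lambda\Big(1+\sum_b\xi_b\psi_b\Big),\quad
\theta^1=\frac12\Big(1+\sum_b\xi_b'\psi_b\Big),\quad
\lambda^1=\bar\lambda,\quad\theta^0=\frac12 .
$$
The pairs $(\xi_b,\xi_b')$ are independent across intervals and clusters, and each component is a uniform sign. Under $\Pi_0$ the two components are independent. Under $\Pi_1$ they are equal.

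For a sufficiently small constant $\varepsilon\le1/2$, both laws belong to $\mathcal P$. Both individual-average effects are zero under $\Pi_0$. Under $\Pi_1$, both equal
$$\frac12\sum_b\int\psi_b^2\ge ch^{2\alpha}.$$

Condition on the allocation. Data from different intervals are independent. If a cluster is observed under only one condition in $E_b$, its data there involve only one sign, and have the same distribution under both laws.

*The number of steps.* Divide $[0,1]$ into $2Q+2$ equal intervals, and keep those with no possible adoption date in their interior. At least half remain. The two data distributions coincide, which gives the bound $cQ^{-2\alpha}$.

*The implementation period.* If $g>0$, use all intervals of the partition with $h=1/\lceil1/g\rceil\in[g/2,g]$. No interval contains both control and treated observations from one cluster. The distributions again coincide, which gives $cg^{2\alpha}$.

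*The number of patients.* Use all intervals of the partition with $h=1/\lceil1/h_*\rceil\in[h_*/2,h_*]$. For each cluster, at most one interval is observed under both conditions.

In that interval, let $p_\pm$ be the density of the control data given $\xi_b=\pm1$. Let $q_\pm$ be the density of the treated data given $\xi'_b=\pm1$. Write $\bar p=(p_++p_-)/2$ and $\Delta_p=(p_+-p_-)/2$, and similarly for $q$. The joint density is $\bar p\bar q$ under $\Pi_0$, and $\bar p\bar q+\Delta_p\Delta_q$ under $\Pi_1$. The chi-squared divergence for this cluster is therefore
$$
\int\frac{\Delta_p^2}{\bar p}\int\frac{\Delta_q^2}{\bar q}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\int(\sqrt{q_+}-\sqrt{q_-})^2 .
$$

Two Poisson processes with intensities $\mu_\pm$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2\}$. Their squared Hellinger distance is thus at most $\int(\sqrt{\mu_+}-\sqrt{\mu_-})^2$. Apply this on the product of time and the outcome space $\{0,1\}$, and use $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$. Each factor above is at most
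$$2n\int\psi_b^2\le2\varepsilon^2nh^{1+2\alpha}.$$
The divergence per cluster is consequently at most $4\varepsilon^4n^2h^{2+4\alpha}\le4\varepsilon^4/I$.

For the whole trial, the divergence is at most $e^{4\varepsilon^4}-1<1$, uniformly over allocations. The total variation distance is then at most $1/2$. This gives the bound $ch_*^{2\alpha}=c(In^2)^{-\alpha/(2\alpha+1)}$.

*The number of clusters.* Let $\lambda^0=\lambda^1=\bar\lambda$ and $\theta^0=0$. Let $\theta^1$ be constant in time and Bernoulli across clusters, with mean either $1/2$ or $1/2+1/(4\sqrt I)$. Even if all these variables are observed, the chi-squared divergence is at most $e^{1/4}-1$. This gives $cI^{-1/2}$.

The largest of the four bounds is at least a constant multiple of $r$. ∎

## Appendix E. Proof of Theorem 3

Use the bumps of Appendix D on $E_1=[0,1/2)$ and $E_2=[1/2,1)$. Write $x=\int\psi_1=\int\psi_2\in(0,1)$. With Bernoulli outcomes and uniform signs $\xi,\xi'$, set
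$$\theta^1=\tfrac12(1+\xi'\psi_1),\qquad\lambda^0=\bar\lambda(1+\xi\psi_2),\qquad\lambda^1=\bar\lambda,\qquad\theta^0=\tfrac12 .$$
If $A\le1/2$, the cluster's data do not involve $\xi$. If $A>1/2$, they do not involve $\xi'$. The data distribution therefore does not depend on how the two signs are coupled.

On the other hand,
$$\tau^{\rm h}_{\rm C}=\mathbb E\left[\frac{\xi'x/2}{1+\xi x}\right].$$
This equals zero when the signs are independent, and $-x^2/\{2(1-x^2)\}$ when they are equal. ∎
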